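# Mean and covariance function estimation of functional data given the latent initial value: minimax rates under arbitrary sampling frequencies

Claude

*Autonomous unpublished manuscript*

**Keywords:** Functional data, Latent covariate, Minimax rate, Uniform convergence, Weighing schemes

**Abstract**
A natural covariate for a random curve is its own initial value, which is seen only through noisy measurements of the curve. We study the mean and covariance functions conditional on this value. The curves are assumed to lie in a Hölder ball of order α, the conditional moments to be β-smooth in the covariate, and the design densities to be bounded above and below. For arbitrary numbers of visits $m_1,\dots,m_n$, we determine the minimax uniform risk up to a power of $\log n$. It is the same for both functions. For a common number $m$ of visits we obtain the exact order, except near one phase boundary. When $\alpha=\beta=2$, the rate is $m^{-4/5}+(nm)^{-4/17}+n^{-2/5}$ up to logarithms, with transitions at $m=n^{5/12}$ and $m=n^{7/10}$. The estimator uses the smoothness parameters, but neither the error distribution nor the design densities. It discards subjects with too few visits and weighs the others differently at each time scale. If $\beta\le2\alpha$, an additional noisy reading at time zero leaves these rates unchanged.

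## 1. Introduction

Most methods for functional data start from estimates of the mean and covariance functions. The dependence of their accuracy on the number of visits per subject has been studied by Yao *et al.* [24], Li and Hsing [11], Cai and Yuan [4], Zhang and Wang [25,26] and Yan and Yao [22], among others. Cardot [5], Jiang and Wang [8] and Liebl [12] allowed both functions to depend on a covariate. Yan *et al.* [23] obtained uniform rates for covariate-adjusted local linear smoothers with general weights and numbers of visits, and asked for the optimal rates.

These works take the covariate to be recorded exactly. In the first application of [23], however, the curves are children's heights and the covariate is initial height. The covariate is then a value of the curve, and the model itself says that such values are measured with error. Smoothing against the recorded value estimates the moments given that record. These differ from the moments given the true initial value because of regression to the mean. Blomqvist [2] corrected this effect in a linear growth model. We ask what can be achieved nonparametrically, how many visits are needed, and how the subjects should be weighted.

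Let $X_1,\dots,X_n$ be independent copies of a random function $X$ on $[0,1]$. We observe random times $T_{ij}$ and

$$Y_{ij}=X_i(T_{ij})+\varepsilon_{ij},\qquad j=1,\dots,m_i,\quad i=1,\dots,n, \tag{1}$$

where the integers $m_i\ge1$ are arbitrary and nonrandom. The covariate $Z_i=X_i(0)$ is not observed. We also consider the experiment in which a *baseline reading* $Y_{i0}=Z_i+\varepsilon_{i0}$ is added. The targets are

$$\mu(t,z)=E\{X(t)\mid Z=z\},\qquad G(s,t,z)=\operatorname{cov}\{X(s),X(t)\mid Z=z\},\qquad s,t,z\in[0,1].$$

We assume that the paths have bounded α-Hölder norm, that μ and $G$ are β-Hölder in $z$, that the errors have bounded variance, and that the densities of $T$ and $Z$ are bounded above and below on $[0,1]$. Theorem 1 gives the minimax uniform rate, up to logarithms, for every $(m_1,\dots,m_n)$. Theorem 2 removes the logarithmic gap for equal $m_i$, away from one phase boundary. Both cover baseline readings when $\beta\le2\alpha$.

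The answer differs sharply from the theory for recorded covariates. For $\alpha=\beta=2$, and ignoring logarithms, the comparison is as follows.

- With a recorded covariate, the bounds of [23] are polynomial for bounded $m$ and reach $n^{-2/5}$ at $m=n^{1/5}$. Here no polynomial rate is possible for bounded $m$, and $n^{-2/5}$ requires $m=n^{7/10}$.
- For $n^{5/12}\le m\le n^{7/10}$ there is an intermediate phase with rate $(nm)^{-4/17}$.
- The covariance function has the same rate as the mean function in every design.
- Subjects below a threshold number of visits do not improve the rate, even if they form almost the whole sample.

Several neighbouring problems have been studied. Fan and Truong [7] treated regression with a mismeasured covariate, and Delaigle *et al.* [6] used exact replicates to handle an unknown error law. Mammen *et al.* [13] analysed smoothing on estimated covariates, and Verzelen *et al.* [20] regressed on presmoothed curve values. Jochmans and Weidner [9] and Okui and Yanagi [15] corrected the leading bias in the distribution of noisily estimated subject effects. The preprint [27] concerns covariances of nonlinear features of a latent curve. Closest to our first phase are Tian *et al.* [19] and Vinayak *et al.* [21], who found the Wasserstein rates $1/m$ and $(m\log n)^{-1/2}$ for binomial mixing distributions. In (1), the visits are not replicates of $Z_i$, because the curve moves between time zero and each visit. This changes the first phase and creates the second. To our knowledge, the minimax rates for this problem have not been determined before.

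Section 2.1 constructs the estimator and Section 2.2 states the theorems. Section 3 evaluates the rates for several designs, and Section 4 discusses limitations. The conditions and proofs are in the Appendix.

## 2. Methodology

### 2.1. Estimation procedure

We estimate the population moments that define a local polynomial fit in $z$. Each is a nonlinear functional of the curve, and we expand it around a subject-specific pilot estimate. Unbiased estimation of Taylor terms is a classical device [1,14]. We decompose each term over time scales and truncate hyperbolically, an idea due to Smolyak [17] and used for functional estimation by Robins *et al.* [16].

Write $\Lambda=\log n$, and let $[x]_c$ denote $x$ truncated to $[-c,c]$. Matrix inverses are Moore–Penrose inverses. The tuning parameters are a bandwidth $b\in(0,1]$, a window $h_0\in\{1,1/2,1/4,\dots\}$ and integers $K\ge1$, $H\ge0$. Put

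$$h_\ell=2^{-\ell}h_0,\qquad q=\lceil h_0^{-2\alpha-1}\rceil,\qquad \mathcal D=\{i:m_i\ge3(4K+9)q\}.$$

Only subjects in $\mathcal D$ are used. From each we take three disjoint sets of visits, chosen by index: $\lfloor m_i/3\rfloor$ design visits, exactly $(4K+9)q$ pilot visits, and $\lfloor m_i/3\rfloor$ correction visits.

*Step 1: moments.* Let $d=\lceil\beta\rceil-1$, $W(u)=(\sin u/u)^{2d+4}$ and $\Psi_r(u)=u^rW(u)$. Fix $(s,t,z)$ and write $\mathbf x=(X(0),X(s),X(t))$. For $0\le r\le2d$ and $e\in\{0,1\}^2$, define

$$M_{r,e}=EF(\mathbf x),\qquad F(x_0,x_1,x_2)=\frac1b\Psi_r\Big(\frac{x_0-z}{b}\Big)x_1^{e_1}x_2^{e_2}. \tag{2}$$

*Step 2: kernels in time.* For $h\in\{h_0,\dots,h_H\}$, partition $[0,1]$ into intervals of length $h$. On an interval $I$ with left endpoint $t_I$, let $\mathbf v_I(u)$ have entries $\{(u-t_I)/h\}^r$, $0\le r<\lceil\alpha\rceil$. Let $\widehat{\mathbf A}_I$ be the average of $h^{-1}1_I(T)\mathbf v_I(T)\mathbf v_I(T)^{\mathrm T}$ over the times of all design visits. For $t'\in I$, set

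$$\varphi_h(t',u)=h^{-1}1_I(u)\,\mathbf v_I(t')^{\mathrm T}\widehat{\mathbf A}_I^{-1}\mathbf v_I(u),$$

and write $\boldsymbol\varphi_\ell(u)=(\varphi_{h_\ell}(0,u),\varphi_{h_\ell}(s,u),\varphi_{h_\ell}(t,u))$.

*Step 3: pilots.* Divide the pilot visits of subject $i$ into $4K+9$ blocks of size $q$. Average $\boldsymbol\varphi_0(T_{ij})Y_{ij}$ within each block. Let $\tilde{\mathbf x}_i$ be the coordinatewise median of these averages, truncated to $[-L,L]^3$, where $L$ is the constant in the conditions.

*Step 4: corrections.* For each $1\le k<K$, form $k$ disjoint groups of $\lfloor m_i/(3k)\rfloor$ correction visits. Let $\widehat\Delta^{k,a}_{i,l}$ be the average over the $a$th group of

$$\boldsymbol\varphi_0(T_{ij})Y_{ij}-\tilde{\mathbf x}_i\quad(l=0),\qquad (\boldsymbol\varphi_l-\boldsymbol\varphi_{l-1})(T_{ij})Y_{ij}\quad(1\le l\le H).$$

View the derivative $F^{(k)}$ as a $k$-linear form. For $0\le\ell\le H$, define

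$$U_{i\ell}=1\{\ell=0\}F(\tilde{\mathbf x}_i)+\sum_{k=1}^{K-1}\frac1{k!}\sum_{\substack{l_1,\dots,l_k\ge0\\ l_1+\dots+l_k=\ell}}F^{(k)}(\tilde{\mathbf x}_i)\big[\widehat\Delta^{k,1}_{i,l_1},\dots,\widehat\Delta^{k,k}_{i,l_k}\big]. \tag{3}$$

*Step 5: weights.* Let

$$S(h)=\sum_{i\in\mathcal D}\min(h^{-2\alpha},m_ih),\qquad w_{i\ell}=\frac{\min(h_\ell^{-2\alpha},m_ih_\ell)}{S(h_\ell)}. \tag{4}$$

Put $\sigma_0^2=1/(b|\mathcal D|)$ and $\sigma_\ell^2=1/\{b^3S(h_\ell)\}$ for $\ell\ge1$. We estimate (2) by

$$\widehat M_{r,e}=\sum_{\ell=0}^H\sum_{i\in\mathcal D}[w_{i\ell}U_{i\ell}]_{\sigma_\ell/\sqrt\Lambda}.$$

At $\ell=0$, the weights (4) are equal across retained subjects, as in the SUBJ scheme of [23,25]. At scales where all $m_i\le h_\ell^{-2\alpha-1}$, they are proportional to $m_i$, as in the OBS scheme.

*Step 6: local polynomial fit.* Let $\widehat{\boldsymbol\Gamma}=(\widehat M_{r+r',(0,0)})_{0\le r,r'\le d}$. Let $\widehat a_e$ be the first coordinate of $\widehat{\boldsymbol\Gamma}^{-1}(\widehat M_{r,e})_{0\le r\le d}$. Set

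$$\widehat\mu(t,z)=[\widehat a_{(0,1)}]_L,\qquad \widehat G(s,t,z)=[\widehat a_{(1,1)}]_{L^2}-\widehat\mu(s,z)\widehat\mu(t,z).$$

We compute these on a regular grid with mesh of order $n^{-1/\min(\alpha,\beta,1)}$ and use the nearest grid point elsewhere.

### 2.2. Asymptotic results

Fix $\alpha,\beta>0$. Let $\mathcal P$ be the class of models satisfying (A1)–(A4) in the Appendix, with $L$ at least a constant $L_0(\alpha,\beta)$. Define

$$R_n(\mu)=\inf_{\widehat\mu}\sup_{\mathcal P}E\sup_{t,z\in[0,1]}|\widehat\mu-\mu|,\qquad R_n(G)=\inf_{\widehat G}\sup_{\mathcal P}E\sup_{s,t,z\in[0,1]}|\widehat G-G|,$$

where the infima are over all estimators. The design enters through

$$\mathcal I(b)=b^{2\beta+3}\min_{h:\ b^{\beta+1}\le h^\alpha\le b}\ \sum_{i:\ m_i\ge b^{-2-1/\alpha}}\min(h^{-2\alpha},m_ih),\qquad b_n=\inf\{b\in(0,1]:\mathcal I(b)\ge1\}. \tag{5}$$

Substituting $h=b^{1/\alpha}/x$ and $u_i=m_ib^{2+1/\alpha}$ gives

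$$\mathcal I(b)=b^{2\beta+1}\min_{1\le x\le b^{-\beta/\alpha}}\sum_{i:\,u_i\ge1}\min(x^{2\alpha},u_i/x).$$

Hence $\mathcal I(b)/b^{2\beta+1}$ is nondecreasing and equals $n$ at $b=1$. In particular, $n^{-1/(2\beta+1)}\le b_n\le1$.

**Theorem 1.** *Under conditions (A1)–(A4) with $L\ge L_0$, there are positive constants $c,C,n_0$, depending only on $\alpha,\beta,L$, such that for all $n\ge n_0$ and all $m_1,\dots,m_n\ge1$,*

$$c\Big(\frac{b_n}{\log n}\Big)^\beta\le R_n(\mu),\,R_n(G)\le C\,(b_n\log^2n)^\beta .$$

*The lower bound holds even if the times are known to be uniform and the errors independent standard normal. If $\beta\le2\alpha$, these statements also hold with baseline readings.*

Formula (5) has two ingredients. First, about $b^{-2-1/\alpha}$ visits are needed to locate one subject's initial value to within $b$. Pooling subjects with fewer visits improves this resolution only by logarithmic factors. Second, a curve can move by $h^\alpha$ during $[0,h]$. If the direction of this movement varies with the initial value at scale $b$, it changes the conditional moments by order $h^\alpha/b$. Accuracy $b^\beta$ therefore requires learning about every window down to $h^\alpha=b^{\beta+1}$.

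For equal numbers of visits, put

$$\nu=2\alpha\beta+3\alpha+\beta+1,\qquad \gamma_1=\frac{2\alpha+1}{2\alpha\beta+\alpha+\beta},\qquad \gamma_2=\frac{2\alpha+\beta+1}{\alpha(2\beta+1)},$$

$$b_{n1}=m^{-\frac{\alpha}{2\alpha+1}}\min(m,\log n)^{-\frac{\alpha+1}{2\alpha+1}},\qquad b_{n2}=\Big(\frac{\log n}{nm}\Big)^{\alpha/\nu},\qquad b_{n3}=\Big(\frac{\log n}{n}\Big)^{\frac1{2\beta+1}}.$$

**Theorem 2.** *Assume (A1)–(A4) with $L\ge L_0$, and let $m_i=m$ for all $i$. Fix $\eta>0$. Uniformly over $m\le n^{\gamma_1-\eta}$ and $m\ge n^{\gamma_1+\eta}$, for large $n$,*

$$R_n(\mu)\asymp R_n(G)\asymp b_{n1}^\beta+b_{n2}^\beta+b_{n3}^\beta .$$

*For $m\ge\log n$, the lower bound holds with uniform times and independent standard normal errors. If $\beta\le2\alpha$, these statements also hold with baseline readings.*

The three terms dominate in turn, with transitions at $m=n^{\gamma_1}$ and $m=n^{\gamma_2}$ up to logarithms. The last is the univariate regression rate of Stone [18]. For equal $m_i$, (5) gives

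$$b_n=\max\{m^{-\alpha/(2\alpha+1)},(nm)^{-\alpha/\nu},n^{-1/(2\beta+1)}\},$$

so Theorem 1 covers the range omitted from Theorem 2, up to logarithms.

The upper bounds are attained by the estimator of Section 2.1, or by the zero estimator when the bound is not small. They hold with probability at least $1-n^{-2}$, and hence also as almost sure rates by the Borel–Cantelli lemma.

## 3. Examples

This section evaluates the theorems for $\alpha=\beta=2$. No simulations are reported.

### 3.1. Equal numbers of visits

Theorem 2 gives the following orders for both functions.

| Visits per subject | Minimax uniform risk |
|---|---|
| $m\le\log n$ | $m^{-2}$ |
| $\log n\le m\le n^{5/12-\eta}$ | $m^{-4/5}(\log n)^{-6/5}$ |
| $n^{5/12+\eta}\le m\le(n/\log n)^{7/10}$ | $\{\log n/(nm)\}^{4/17}$ |
| $m\ge(n/\log n)^{7/10}$ | $(\log n/n)^{2/5}$ |

The lower bound in the first row uses errors whose law depends on the current value of the curve, as (A4) permits.

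### 3.2. Mixed designs

Suppose that $n^a$ subjects, with $0<a<1$, have $n$ visits each and the rest have boundedly many. The rate is then $n^{-2a/5}$ up to logarithms, the same as if the sparse majority were absent.

Subjects above the threshold can complement each other. Let $n^{4/5}$ subjects have $n^2$ visits and the rest have $n^{1/2}$. Used separately, the groups give $n^{-8/25}$ and $n^{-6/17}$, up to logarithms. At $b=n^{-34/175}$ both groups enter (5), and the sum there has order $n^{4/5}h^{-4}+n^{3/2}h$. Its minimum has order $n^{34/25}=b^{-7}$. The joint rate is therefore $n^{-68/175}$ up to logarithms, which is polynomially faster than either separate rate.

### 3.3. Growth studies

The children in the growth data of [23] have at most 12 visits. For bounded $m_i$, Theorem 1 gives a risk of at least $c(\log n)^{-2}$, even with baseline readings and a known normal error law. This is a worst-case statement at a fixed noise level, with a common time origin. It does not imply that the fits in [23] are poor, since height is measured accurately relative to its spread. It does show that polynomial rates given the recorded initial height do not carry over to the true initial height.

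## 4. Discussion

Conditioning on a value of the curve produces three sampling phases and a threshold on useful subjects. One weighing rule, applied separately at each time scale, is optimal up to logarithms in every design.

Several questions remain. The estimator needs α, β and $L$, and we do not address adaptation. The almost sure bound on the Hölder norm excludes Gaussian curves. The exact logarithmic factor is open for general designs and near $m=n^{\gamma_1}$. We also do not determine the exact order for $m<\log n$ when the errors are independent of the curve. Finally, for $\beta>2\alpha$ our upper bounds remain valid with baseline readings, but we do not claim that they are sharp.

## Appendix

### Conditions

For $\gamma>0$, let $\|\cdot\|_{C^\gamma}$ be the sum of the supremum norms of the derivatives of orders $0,\dots,\lceil\gamma\rceil-1$ and the Hölder seminorm, of exponent $\gamma-\lceil\gamma\rceil+1$, of the last of them.

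*Conditions on the curves*

(A1) $\|X\|_{C^\alpha[0,1]}\le L$ almost surely.

(A2) $Z=X(0)$ has a density $g$ with $g\le L$ on $\mathbb R$ and $g\ge1/L$ on $[0,1]$.

(A3) For all $s,t\in[0,1]$, the functions $\mu(t,\cdot)$ and $G(s,t,\cdot)$ have versions with $C^\beta[-1,2]$ norm at most $L$.

*Condition on the observations*

(A4) Subjects are independent. Given $X_i$, the pairs $(T_{ij},Y_{ij})$ are i.i.d., and the conditional law given the curve is the same for all subjects. The times are independent of $X_i$, with a density $f$ on $[0,1]$ satisfying $1/L\le f\le L$. Moreover, $E(\varepsilon_{ij}\mid X_i,T_{ij})=0$ and $E(\varepsilon_{ij}^2\mid X_i,T_{ij})\le L^2$. A baseline reading, if present, is a further conditionally independent measurement at time zero with the same moment conditions.

No smoothness of $f$ or $g$ is required. By (A2), the versions in (A3) are unique for $z\in[0,1]$. By (A1), they are Hölder continuous in $(s,t)$ with exponent $\min(\alpha,1)$.

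### Auxiliary results and proofs

Below, $c$ and $C$ are positive constants that depend only on $\alpha,\beta,L$ unless stated otherwise, and $n$ is large. For vectors, $|\cdot|$ is the maximum norm.

Lemmas A.1–A.3 concern the estimator. They assume that

$$h_H^\alpha\ge1/n,\qquad h_H^{2\alpha+1}\sum_{i\in\mathcal D}m_i\ge\Lambda^2. \tag{A.1}$$

In particular, $H\le C\Lambda$. Write $\delta=h_0^\alpha$ and $\theta=\delta/b$.

**Lemma A.1.** *There is an event $\mathcal E$, determined by the design times and of probability at least $1-n^{-3}$, on which*

$$\int\varphi_h(t,u)^2f(u)\,du\le\frac Ch,\qquad \Big|\int\varphi_h(t,u)x(u)f(u)\,du-x(t)\Big|\le Ch^\alpha$$

*for all $h\in\{h_0,\dots,h_H\}$, $t\in[0,1]$ and $\|x\|_{C^\alpha}\le L$.*

*Proof.* The matrices $\mathbf A_I=E\widehat{\mathbf A}_I$ have smallest eigenvalue at least some $\lambda_0(\alpha,L)>0$. Let $\mathcal E$ be the event that $\|\widehat{\mathbf A}_I-\mathbf A_I\|\le\lambda_0h^\alpha/2$ for every interval $I$, where $h$ is its length.

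Each entry of $\widehat{\mathbf A}_I$ averages at least $\sum_{\mathcal D}m_i/6$ independent variables, bounded by $1/h$ and with variance at most $L/h$. Bernstein's inequality and (A.1) give $P(\mathcal E^c)\le Cn^{1/\alpha}e^{-c\Lambda^2}$.

On $\mathcal E$ we have $|\varphi_h(t,u)|\le Ch^{-1}1_I(u)$, which proves the first bound. For the second, write $x=\mathbf c^{\mathrm T}\mathbf v_I+O(h^\alpha)$ on $I$, with $|\mathbf c|\le C$. The integral equals $\mathbf v_I(t)^{\mathrm T}\widehat{\mathbf A}_I^{-1}\mathbf A_I\mathbf c+O(h^\alpha)=x(t)+O(h^\alpha)$. □

The design times are independent of the curves and of the other visits. In the next lemma we condition on them and work on $\mathcal E$.

**Lemma A.2.** *Let $Q=\exp\{C_0(\theta+\sqrt{\theta H})\}$, with $C_0(\alpha,\beta,L)$ sufficiently large. The mean $\vartheta_\ell=EU_{i\ell}$ is the same for all $i\in\mathcal D$, and*

$$\Big|EF(\mathbf x)-\sum_{\ell=0}^H\vartheta_\ell\Big|\le CQ\Big\{\frac{h_H^\alpha}{b}+\Big(\frac{C\theta}{K}\Big)^K\Big\},\qquad \sum_{i\in\mathcal D}w_{i\ell}^2EU_{i\ell}^2\le CQ\sigma_\ell^2 .$$

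*Proof.* We omit the subject index where possible.

*The pilot.* Given $X$, each block average has mean squared error at most $C\{\delta^2+1/(qh_0)\}\le C\delta^2$ in each coordinate. A median errs by more than $y\delta$ only if at least half the blocks do. By Chebyshev's inequality and a union bound, this has conditional probability at most $(C/y)^{4K+9}$. Truncation cannot increase the error. Integrating the tail shows that $R=\delta+|\tilde{\mathbf x}-\mathbf x|$ satisfies

$$E(R^p\mid X)\le(C\delta)^p,\qquad p=1,\dots,2K+4. \tag{A.2}$$

*Derivatives.* The function $W$ is the Fourier transform of the $(2d+4)$-fold convolution of the uniform density on $[-1,1]$. This convolution is compactly supported and $2d+2$ times continuously differentiable. Hence each $\Psi_r$, $r\le2d$, is the Fourier transform of a compactly supported, twice continuously differentiable function. Differentiating $k$ times and integrating by parts twice gives

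$$|\Psi_r^{(k)}(u)|\le C^{k+1}(1+|u|)^{-2}.$$

Let $\Upsilon=b^{-1}(1+|Z-z|/b)^{-2}$. By (A2), $E\Upsilon\le C$ and $E\Upsilon^2\le C/b$. For $\mathbf x'$ on the segment between $\mathbf x$ and $\tilde{\mathbf x}$, we have $1+|Z-z|/b\le(1+R/b)(1+|x_0'-z|/b)$. Since $b\le1$, it follows that

$$|F^{(k)}(\mathbf x')[\mathbf y_1,\dots,\mathbf y_k]|\le C^{k+1}b^{-k}\,\Upsilon\,(1+R/b)^2\prod_{a=1}^k|\mathbf y_a|. \tag{A.3}$$

*Decomposition over scales.* Put $\mathbf p_l=\int\boldsymbol\varphi_l(u)X(u)f(u)\,du$, and define

$$\Delta_0=\mathbf p_0-\tilde{\mathbf x},\qquad \Delta_l=\mathbf p_l-\mathbf p_{l-1}\ \ (1\le l\le H),\qquad \Delta_{H+1}=\mathbf x-\mathbf p_H.$$

These sum to $\mathbf x-\tilde{\mathbf x}$, and $|\Delta_l|\le CR2^{-\alpha l}$ by Lemma A.1.

Given $(X,\tilde{\mathbf x})$, the $k$ arguments in each term of (3) are independent, with means $\Delta_{l_1},\dots,\Delta_{l_k}$. The law of $(X,\tilde{\mathbf x})$ is the same for all $i\in\mathcal D$, because every pilot uses the same number of visits. This proves the assertion about the means.

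We need a bound on the number of terms at each scale. For $x>0$, let

$$c_\ell(x)=\sum_{k\ge0}\frac{x^k}{k!}\,\#\{(l_1,\dots,l_k)\in\mathbb N_0^k:l_1+\dots+l_k=\ell\}.$$

Then $c_0(x)=e^x$. For $\ell\ge1$, use $\binom{\ell+k}{k}\le(1+y)^{\ell+k}y^{-k}$ with $y=\sqrt{x/\ell}$ to obtain

$$c_\ell(x)\le x\sum_{k\ge0}\frac{x^k}{k!}\binom{\ell+k}{k}\le x\exp(x+2\sqrt{x\ell}). \tag{A.4}$$

*Bias.* Expand $F(\mathbf x)$ around $\tilde{\mathbf x}$ through order $K-1$, and substitute $\mathbf x-\tilde{\mathbf x}=\sum_l\Delta_l$. The terms with $l_1+\dots+l_k\le H$ have total expectation $\sum_{\ell\le H}\vartheta_\ell$. By (A.2) and (A.3), the other terms and the Taylor remainder contribute at most

$$C(1+\theta)^2\Big\{\sum_{\ell>H}c_\ell(C\theta)2^{-\alpha\ell}+\frac{(C\theta)^K}{K!}\Big\}.$$

For $\ell>H$,

$$2\sqrt{C\theta\ell}\le2\sqrt{C\theta H}+\tfrac12\alpha(\ell-H)\log2+C'\theta.$$

By (A.4), the series is therefore dominated by a geometric one. Since $\theta2^{-\alpha H}=h_H^\alpha/b$ and $K!\ge(K/e)^K$, the bias bound follows.

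*Second moments.* Let $u_i=m_ih_0^{2\alpha+1}$, so that $u_i\ge K$ on $\mathcal D$. Each group has at least $m_i/(6k)$ visits. Lemma A.1 and $R\ge\delta$ give

$$E\big(|\widehat\Delta^{k,a}_{i,l}|^2\mid X,\tilde{\mathbf x}\big)\le CR^2\big(2^{-2\alpha l}+k2^l/u_i\big).$$

If $l_1+\dots+l_k=\ell$, then

$$\prod_{a=1}^k\big(2^{-2\alpha l_a}+k2^{l_a}/u_i\big)\le4^k\big(2^{-2\alpha\ell}+2^\ell/u_i\big). \tag{A.5}$$

Indeed, one term of the expanded product is $2^{-2\alpha\ell}$, and each other term is at most $k2^\ell/u_i$ because $k/u_i\le1$. Inequality (A.5) is what allows one set of weights to serve all Taylor orders at a given $\ell$.

Minkowski's inequality, (A.2), (A.3) and (A.5) now give

$$EU_{i\ell}^2\le\frac Cb(1+\theta)^4c_\ell(C\theta)^2\big(2^{-2\alpha\ell}+2^\ell/u_i\big).$$

Thus $EU_{i0}^2\le CQ/b$. For $1\le\ell\le H$, (A.4) gives

$$EU_{i\ell}^2\le CQb^{-3}\{h_\ell^{2\alpha}+1/(m_ih_\ell)\}.$$

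The second assertion follows from (4) and $w_{i0}=1/|\mathcal D|$. □

**Lemma A.3.** *With probability at least $1-n^{-2}$, the uniform errors of $\widehat\mu$ and $\widehat G$ are at most $C(b^\beta+n^{-1}+\epsilon)$, where*

$$\epsilon=Q\Big\{\frac{h_H^\alpha}b+\Big(\frac{C\theta}K\Big)^K+\sqrt\Lambda\sum_{\ell=0}^H\sigma_\ell\Big\}.$$

*The same bound holds for their expectations.*

*Proof.* Condition on design times in $\mathcal E$. Since $|x-[x]_c|\le x^2/c$, truncation changes the expectation at level $\ell$ by at most $CQ\sigma_\ell\sqrt\Lambda$. The truncated summands are independent, are bounded by $\sigma_\ell/\sqrt\Lambda$, and have total variance at most $CQ\sigma_\ell^2$. By Bernstein's inequality, for $A\ge1$ their sum deviates from its mean by more than $AQ\sigma_\ell\sqrt\Lambda$ with probability at most $2n^{-cA}$.

There are polynomially many grid points and levels. Taking $A$ large and using Lemmas A.1 and A.2, we obtain $|\widehat M_{r,e}-M_{r,e}|\le C\epsilon$ simultaneously, with probability at least $1-n^{-2}$.

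The moments $M_{r,e}$ are bounded. The matrix $\boldsymbol\Gamma=(M_{r+r',(0,0)})$ has smallest eigenvalue at least $c$, because $W\ge0$ and $g\ge1/L$ on $[z,z+b/2]$ or on $[z-b/2,z]$.

Let $a_e(z')=E\{X(s)^{e_1}X(t)^{e_2}\mid Z=z'\}$. It differs from its Taylor polynomial of degree $d$ at $z$ by at most $C|z'-z|^\beta$. This follows from (A3) on $[-1,2]$ and from boundedness elsewhere. The local polynomial fit reproduces that polynomial, and $\int W(u)(1+|u|)^{d+\beta}du<\infty$. Hence the first coordinate of $\boldsymbol\Gamma^{-1}(M_{r,e})_{r\le d}$ is $a_e(z)+O(b^\beta)$.

If $\epsilon$ is below a small constant, replacing the moments by their estimates changes this coordinate by $O(\epsilon)$. Otherwise the claim holds because the estimators are bounded. Passing from the grid to $[0,1]^3$ costs $O(1/n)$. Boundedness also gives the bound in expectation. □

We next construct the models used for all lower bounds. The comparison of mixtures with matching moments follows [3,10].

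Fix $b\in(0,1]$, a window $h$ with $b^{\beta+1}\le h^\alpha\le b$, an integer $k\ge1$ and $c_0\in(0,1/2]$. Put

$$\omega=\frac{\pi k}b,\qquad a=\frac{h^\alpha}{2k},\qquad \tau=\frac{c_0b^{\beta+1}}{h^\alpha k^\beta}\le\frac12 .$$

Choose smooth functions $\psi,\chi$ with values in $[0,1]$, such that $\psi(0)=1$, $\psi=0$ on $[1,\infty)$, $\chi=1$ on $[-2,2]$ and $\chi=0$ outside $(-3,3)$.

Under $P_0$, take the following independent variables:

- $V$, uniform on $[-3,4]$;
- $B$, Bernoulli with mean $1/4$;
- $\zeta$, a uniform random sign;
- $\xi$, a sum of $k$ independent uniform variables on $[-b/k,b/k]$.

Define

$$X(t)=V+Bt+\xi\,\psi(t/b^{1/\alpha})+a\zeta\,\psi(t/h),\qquad\text{so that}\quad Z=V+\xi+a\zeta.$$

Let $J=\lfloor1/(6b)\rfloor+1$ and $z_j=6(j-1)b$ for $1\le j\le J$. Define $P_j$ by

$$\frac{dP_j}{dP_0}=1+\tau\zeta\rho_j,\qquad \rho_j=B\,\chi\Big(\frac{V-z_j}b\Big)\sin\{\omega(V+\xi-z_j)\}.$$

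The characteristic function of $\xi$ has a zero of order $k$ at $\omega$. Therefore

$$E_0(\xi^re^{\mathrm i\omega\xi})=0,\qquad0\le r<k. \tag{A.6}$$

The visit times are uniform. We use two error models. In the *normal model*, the errors are independent $N(0,1)$. In the *binary model*, each response takes the values $\pm7$ with conditional mean $X(T)$, which is possible because $|X|\le7$.

**Lemma A.4.** *For $L\ge L_0(\alpha,\beta)$, all these models belong to $\mathcal P$. For $j\ge1$, each of $\mu(1,z_j)$ and $G(1,1,z_j)$ differs between $P_j$ and $P_0$ by at least $(3c_0/32)(b/k)^\beta$.*

*Proof.* Condition (A1) holds because $|\xi|\le b$ and $a\le h^\alpha$. Condition (A4) is immediate. The density of $Z$ is at most $3/14$ everywhere and at least $1/14$ on $[-1,2]$, which gives (A2).

The difference $X(t)-Z$ is a linear combination of $B,\xi,a\zeta$ with coefficients in $[-1,1]$. For (A3), it therefore suffices to bound the $C^\beta$ norm of $E_j(\Phi\mid Z=z)$ for monomials $\Phi$ of degree at most two in these variables. Under $P_0$ this function is constant on $[-1,2]$. For $j\ge1$ and $z\in[-1,2]$,

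$$7g(z)E_j(\Phi\mid Z=z)=E_0\Phi+\tau E_0\{\Phi B\zeta\,u_\xi(z-a\zeta)\}, \tag{A.7}$$

where $u_\xi(y)=\chi\{(y-\xi-z_j)/b\}\sin\{\omega(y-z_j)\}$. This function satisfies $|u_\xi^{(r)}|\le C_r\omega^r$.

If $\Phi$ contains an even power of $a\zeta$, averaging over $\zeta$ produces the difference $u_\xi(z-a)-u_\xi(z+a)$. If the power is odd, $\Phi$ supplies a factor $a$. In both cases the $r$th derivative of the last term in (A.7) is at most $C_r\tau a\omega^{r+1}$. By interpolation, its $C^\beta$ norm is at most $C\tau a\omega^{\beta+1}\le Cc_0$, where $C$ depends only on $\beta$. Taking $\Phi=1$ bounds the norm of $g$, and division by $g$ proves (A3).

Now condition on $Z=z_j$. Then $|V-z_j|\le2b$ and $V+\xi-z_j=-a\zeta$. The tilt is therefore $1-\Delta B$, where $\Delta=\tau\sin(\omega a)$. Since $\omega a=\pi h^\alpha/(2b)\le\pi/2$,

$$\Delta\ge\tau h^\alpha/b=c_0(b/k)^\beta.$$

Conditionally, $(\xi,\zeta)$ keeps its $P_0$ law and is independent of $B$. The mean of $B$ becomes $p=(1-\Delta)/(4-\Delta)\le1/4-3\Delta/16$. As $X(1)=Z+B-\xi-a\zeta$,

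$$\mu(1,z_j)=z_j+p,\qquad G(1,1,z_j)=p(1-p)+\operatorname{var}_0(\xi+a\zeta).$$

Under $P_0$ the same formulas hold with $p=1/4$. The slope of $p(1-p)$ is at least $1/2$ on $[0,1/4]$, which completes the proof. □

Let $\iota=1$ if baseline readings are present and $\iota=0$ otherwise.

**Lemma A.5.** *Let $j\ge1$ and consider the data of subject $i$.*

*(a) In the normal model, add $(V,B,\xi)$ to the data. The likelihood ratio of $P_j$ to $P_0$ is then $1+r_{ij}$, where $r_{ij}r_{ij'}=0$ for $j\ne j'$ and*

$$E_0r_{ij}^2\le c_0^2\,b^{2\beta+3}\min(h^{-2\alpha},m_ih+\iota).$$

*(b) In the normal model, if $m_ib^{2+1/\alpha}\le\Lambda$ and $k\ge20\Lambda$, the total variation distance between the two laws of the data is at most $e^2n^{-3}$.*

*(c) In the binary model, if $k\ge m_i+2$, the two laws coincide.*

*Proof.* (a) The law of $(V,B,\xi)$ is unchanged by the tilt. Given these variables and the times, let $q_\pm$ be the densities of the responses when $\zeta=\pm1$. Then

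$$r_{ij}=\tau\rho_j\,\frac{q_+-q_-}{q_++q_-}.$$

The $\rho_j$ have disjoint supports, and $E_0\rho_j^2\le b$. The conditional second moment of the fraction is at most one. It is also at most

$$\int(\sqrt{q_+}-\sqrt{q_-})^2\le a^2\Big\{\iota+\sum_{l=1}^{m_i}\psi(T_{il}/h)^2\Big\}.$$

Averaging over the times gives $E_0r_{ij}^2\le\tau^2b\min\{1,h^{2\alpha}(m_ih+\iota)\}$, which implies the claim.

(b) By (A.6), the law of $(V,B,\zeta)$ is also unchanged. Given these variables, the two laws of $\xi$ differ by a signed measure $\varpi$ on $[-b,b]$. It has total variation norm at most one and vanishing moments of orders below $k$.

Condition also on the times and subtract the known part of the curve. The response vector is then $N(\xi\mathbf u,\mathbf I)$, where $\lambda^2:=\mathbf u^{\mathrm T}\mathbf u\le N+1$ and $N$ counts the visits in $[0,b^{1/\alpha}]$. Relative to $N(0,\mathbf I)$, the difference of the two densities is

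$$D(\mathbf y)=\int\exp(x\mathbf u^{\mathrm T}\mathbf y-x^2\lambda^2/2)\,\varpi(dx).$$

Under this reference law,

$$ED^2=\iint e^{xx'\lambda^2}\varpi(dx)\varpi(dx')\le\sum_{r\ge k}\frac{(b^2\lambda^2)^r}{r!}\le e^{-k}\exp(eb^2\lambda^2).$$

The conditional total variation distance is thus at most $e^{-k/2}\exp\{2b^2(N+1)\}$. Since $N$ is binomial and $e^{2b^2}-1\le7b^2$, its expectation is at most

$$\exp(-k/2+2+7m_ib^{2+1/\alpha})\le e^2n^{-3}.$$

(c) Given $(V,B,\zeta)$ and the times, the probability of each response pattern is a polynomial in $\xi$ of degree at most $m_i+1$. Its integral against $\varpi$ is zero. □

We use these lemmas through the usual reduction to testing. Suppose that the law of the whole sample under $P_0$ is within total variation distance $1/2$ of some mixture of its laws under $P_1,\dots,P_J$. Given an estimator, reject $P_0$ when the estimate is at least half the separation of Lemma A.4 away from the $P_0$ target. The two error probabilities sum to at least $1/2$. Hence

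$$R_n(\mu),\,R_n(G)\ge c\,c_0(b/k)^\beta. \tag{A.8}$$

*Proof of Theorem 1.*

*Lower bound.* Take $b=b_n/2$, $k=\lceil20\Lambda\rceil$ and $c_0=1/2$. Let $h$ attain the minimum in $\mathcal I(b)$, and note that $\mathcal I(b)<1$. Compare $P_0$ with $P_1$ in the normal model.

First consider the subjects with $m_i\ge b^{-2-1/\alpha}$. If $\beta\le2\alpha$, they satisfy $m_ih\ge b^{(\beta-2\alpha)/\alpha}\ge1$. Thus $m_ih+\iota\le2m_ih$ in every case covered by the theorem. Lemma A.5(a) bounds their joint chi-squared divergence by $\exp\{2c_0^2\mathcal I(b)\}-1\le e^{1/2}-1$. Their joint total variation distance is therefore at most $0.41$.

By Lemma A.5(b), all other subjects together add at most $e^2n^{-2}$. Inequality (A.8) gives the lower bound.

*Upper bound.* If $2^{\alpha+1}\Lambda^2b_n>1$, the zero estimator suffices. Otherwise put $\bar b=2b_n$, so that $\mathcal I(\bar b)\ge1$. Choose

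$$\Lambda\bar b\le\delta=h_0^\alpha<2^\alpha\Lambda\bar b,\qquad b=\Lambda\delta,\qquad K=\lceil\Lambda\rceil,$$

and let $H\ge0$ be minimal with $h_H^\alpha\le b^{\beta+1}$. Then $\Lambda^2\bar b\le b\le1$ and $h_H^\alpha\ge\bar b^{\beta+1}\ge1/n$. Since $\theta=1/\Lambda$ and $H\le C\Lambda$, we have $Q\le C$ and $(C\theta/K)^K\le1/n$.

The threshold defining $\mathcal D$ is at most $C\Lambda(\Lambda\bar b)^{-2-1/\alpha}\le\bar b^{-2-1/\alpha}$. Hence $\mathcal D$ contains $\bar{\mathcal D}=\{i:m_i\ge\bar b^{-2-1/\alpha}\}$. Taking $h^\alpha=\bar b$ in (5) shows that $|\bar{\mathcal D}|\ge\bar b^{-2\beta-1}$.

For $\bar b^{\beta+1}\le h^\alpha\le\bar b$, (5) gives $S(h)\ge\bar b^{-2\beta-3}$. For $\bar b\le h^\alpha\le\delta$, we have $S(h)\ge|\bar{\mathcal D}|h^{-2\alpha}$. In both cases,

$$S(h_\ell)\ge\bar b^{-2\beta-1}\delta^{-2},\qquad0\le\ell\le H. \tag{A.9}$$

Whether $H=0$ or $H\ge1$, we have $h_H^\alpha/\delta\ge b^\beta\ge\bar b^\beta$. Therefore

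$$h_H^{2\alpha+1}\sum_{\mathcal D}m_i\ge h_H^{2\alpha}S(h_H)\ge1/\bar b\ge\Lambda^2,$$

which verifies (A.1). Finally, (A.9) gives

$$\sqrt\Lambda\sum_{\ell=0}^H\sigma_\ell\le(1+H\theta)\big(\Lambda\bar b^{2\beta+1}/b\big)^{1/2}\le C\bar b^\beta.$$

Lemma A.3 now bounds both errors by $Cb^\beta\le C(\Lambda^2b_n)^\beta$. □

*Proof of Theorem 2.* Constants may now also depend on $\eta$. When all subjects belong to $\mathcal D$, summing two geometric series gives

$$\Lambda\Big(\sum_{\ell=0}^H\sigma_\ell\Big)^2\le C\Lambda\Big\{\frac{1+\theta^2}{nb}+\frac1{nmb^3h_H}\Big\}. \tag{A.10}$$

We will use the identities $\nu/\alpha=2\beta+3+(\beta+1)/\alpha$ and $\nu/(2\alpha+1)=1+1/\gamma_1$.

*Case 1: $m\ge n^{\gamma_1+\eta}$.* Here $b_{n2}\ge n^cm^{-\alpha/(2\alpha+1)}\ge b_{n1}$.

For the upper bound, take $b=\max(b_{n2},b_{n3})$, $K=\lceil\Lambda\rceil$ and $2^{-\alpha}b/\Lambda<h_0^\alpha\le b/\Lambda$. Let $H$ be minimal with $h_H^\alpha\le b^{\beta+1}$. Since $b\le n^{-c}$, we have $H\ge1$ and $h_H^\alpha\asymp b^{\beta+1}$.

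The threshold defining $\mathcal D$ is at most $C\Lambda(\Lambda/b)^{2+1/\alpha}\le m$, so all subjects are retained. Also $h_H^\alpha\ge1/n$ and $nmh_H^{2\alpha+1}\ge c\Lambda/b\ge\Lambda^2$, so (A.1) holds. As before, $Q\le C$ and $(C\theta/K)^K\le1/n$. The right side of (A.10) is $O(b^{2\beta})$, and Lemma A.3 gives the upper bound.

For the lower bound, use the normal model with $k=1$ and either

$$(b,h^\alpha)=(b_{n3},b_{n3})\qquad\text{or}\qquad(b,h^\alpha)=(b_{n2},b_{n2}^{\beta+1}).$$

For the second choice, $\beta\le2\alpha$ implies $mh\ge mb_{n2}^{2+1/\alpha}\ge1$. Thus, for both choices, Lemma A.5(a) gives $\sum_iE_0r_{ij}^2\le2c_0^2\Lambda$.

The sample likelihood ratios $\mathcal L_j=\prod_i(1+r_{ij})$ satisfy $E_0\mathcal L_j\mathcal L_{j'}=1$ for $j\ne j'$. Their uniform mixture therefore has chi-squared divergence at most $n^{2c_0^2}/J$ from $P_0$. Since $J\ge n^c$, this is at most one for small $c_0$. Inequality (A.8) yields the lower bounds $cb_{n3}^\beta$ and $cb_{n2}^\beta$.

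*Case 2: $m\le n^{\gamma_1-\eta}$.* Put $\eta'=\eta/(2\gamma_1)$. Since $b_{n1}\ge m^{-\alpha/(2\alpha+1)}/\Lambda$,

$$\min\big(nb_{n1}^{2\beta+1},\ nmb_{n1}^{\nu/\alpha}\big)\ge nm^{-1/\gamma_1}\Lambda^{-C}\ge n^{\eta'}. \tag{A.11}$$

In particular, $b_{n1}\ge\max(b_{n2},b_{n3})$.

For the lower bound with $m\ge\Lambda$, take $b=h^\alpha=(\Lambda/m)^{\alpha/(2\alpha+1)}$ and $k=\lceil20\Lambda\rceil$, and apply Lemma A.5(b) to every subject. With $m<\Lambda$, take $b=h=1$ and $k=m+2$, and apply Lemma A.5(c). In both cases $b/k\asymp b_{n1}$, and (A.8) applies.

For the upper bound, put $\Lambda_m=\min(m,\Lambda)$. Fix $\eta_1\in(0,1]$ with $(2+1/\alpha)\eta_1<\eta'$, and let $\kappa\in(0,1)$ be a small constant chosen below. Take $K=\lfloor\Lambda_m/100\rfloor$. Let $h_0$ be the smallest number of the form $2^{-j}$, $j\ge0$, that is at least $(\Lambda_m/m)^{1/(2\alpha+1)}$. Set $b=h_0^\alpha/(\kappa K)$.

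We may assume that $\Lambda_m$ exceeds any fixed constant depending on $\kappa$. Otherwise $m$ is bounded, $b_{n1}=1/m$, and the zero estimator suffices. We then have

$$\theta=\kappa K\ge1,\qquad 1/m\le b_{n1}\le b\le Cb_{n1}/\kappa\le1.$$

All subjects are retained, because $3(4K+9)q\le78Km/\Lambda_m\le m$.

Let $H$ be minimal with $h_H^\alpha\le b^{\beta+1}e^{-\eta_1K}$. Since $h_0^\alpha\ge b$, we have $H\ge1$, so this inequality is sharp up to the factor $2^\alpha$. From $\log(1/b)\le\log m\le CK$ we obtain $H\le CK$, with $C$ independent of $\kappa$. Hence $Q\le\exp(C\sqrt\kappa\,K)$. We now fix $\kappa$ so small that

$$Q\le e^{\eta_1K},\qquad Q(C\kappa)^K\le m^{-\beta}.$$

The first two terms of $\epsilon$ in Lemma A.3 are then at most $b^\beta$.

Since $e^{\eta_1K}\le n^{\eta_1}$, (A.11) gives $h_H^\alpha\ge1/n$ and

$$nmh_H^{2\alpha+1}\ge cn^{\eta'-(2+1/\alpha)\eta_1}\ge\Lambda^2.$$

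Thus (A.1) holds. By (A.10) and (A.11),

$$Q^2\Lambda\Big(\sum_{\ell=0}^H\sigma_\ell\Big)^2\le C\Lambda^3n^{(2+1/\alpha)\eta_1-\eta'}b^{2\beta}\le b^{2\beta}.$$

Lemma A.3 therefore bounds both errors by $Cb_{n1}^\beta$, as required. □
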